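# On the Complexity of Recursive Equilibria in the PageRank Maximization Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the game in which each of $n$ nodes places $d$ out-links, wherever it likes, so as to maximize its own PageRank. Best response dynamics ends in the set of *recursive* Nash equilibria, which Catalano, Castaldo, Como and Fagnani listed completely for $d=1$ and $d=2$. We ask whether these equilibria can be recognized for larger $d$. For every fixed $d\ge3$ and every fixed discount factor $\beta\in(0,1)$, we prove that deciding whether a given Nash equilibrium is recursive is PSPACE-hard, and PSPACE-complete when $\beta$ is rational. For the same parameters and infinitely many $n$, we construct Nash equilibria that are eventually abandoned, but only after $2^{\Omega(n)}$ moves between equilibria of equal potential. Both results follow from an embedding theorem, which realizes the determinant of an arbitrary integer matrix with selectable rows exactly inside the game.

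## 1 Introduction

PageRank [3] measures the importance of a node through the links of a network, and those links are often chosen by the nodes being measured. Catalano, Castaldo, Como and Fagnani [4] model this by a game in which every node has a prescribed number of out-links and receives its PageRank as utility. They show that the game has an ordinal potential.

Players in this game are often indifferent between several actions. A Nash equilibrium may therefore drift, through moves that gain nothing, to a network in which somebody can improve. The equilibria for which this cannot happen are called *recursive* in [4], and they are the configurations in which best response dynamics is absorbed. When all out-degrees equal $d\in\{1,2\}$, they are described in [4, Theorems 5 and 6] by a short list of components, such as reciprocated pairs, rings and a five-node butterfly. In these cases one can tell by inspection whether a network is recursive.

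In this paper we ask whether such a test exists for $d\geq 3$. For every fixed $d\ge3$ and every fixed discount factor $\beta\in(0,1)$, we find that:

- deciding whether a Nash equilibrium is recursive is PSPACE-hard, and PSPACE-complete for rational $\beta$, so that no classification checkable in polynomial time exists unless P = PSPACE;
- from suitable Nash equilibria on arbitrarily many players, absorption takes $2^{\Omega(n)}$ steps, whatever the order of play and the tie-breaking rule.

Best responses and equilibria of related PageRank games were studied in [15, 5, 1], and the optimization problem of a single player in [8]. Cominetti, Quattropani and Scarsini [7] prove the existence of equilibria in a broad class that includes the present game. They also bound improvement paths quadratically in their deterministic buck-passing game. To our knowledge, the recognition of recursive equilibria has not been considered for any $d\ge3$.

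The closest complexity results concern the sink equilibria of Goemans, Mirrokni and Vetta [13]. Membership in a sink equilibrium is PSPACE-hard for several classes of succinct games [10, 16], and finding a pure equilibrium of a congestion game is PLS-complete [11]. Those reductions design the payoffs or the strategy sets. Here there is nothing of the kind to design: the game is specified by $n$, $d$ and $\beta$, and every player may link to everyone. The instance must be encoded in the network alone, and the players who make up the encoding must want to keep it. Moreover, in a potential game a configuration can be revisited only through exact ties. Since PageRank depends on the entire network, an approximate simulation would not suffice.

Our reduction starts from the connectivity problem for satisfying assignments of Gopalan, Kolaitis, Maneva and Papadimitriou [14]. We borrow three further ideas: signed two-fold lifts [2], the switching argument for graphs without short cycles [9], and the encoding of a matrix by Hadamard transforms and a permutation, which comes from quantum computation [12] (see also [6] for circuits realized by graphs of degree three).

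Section 2 recalls the game. Section 3 constructs networks in which all players but one have a unique best response. Section 4 proves the embedding result (Theorem 1). Section 5 derives PSPACE-hardness (Theorem 2) and the exponential lower bound (Theorem 3). Section 6 lists some open problems.

Throughout, $\delta^i$ is the $i$-th standard basis vector and $[m]=\{1,\dots,m\}$. Distances and balls ignore the directions of links. An undirected edge stands for two opposite links. Implied constants may depend on $d$ and $\beta$.

## 2 Centrality Games and Discounted Hitting Times

Let $\mathcal V$ be a set of $n$ players, let $\beta\in(0,1)$, and let $\eta$ be a probability vector with positive entries. Put
$$\mu=d/\beta,\qquad s=\mu-d>0 .$$
An action of player $i$ is a $d$-subset $x_i\subseteq\mathcal V\setminus\{i\}$ of out-neighbors. A configuration $x$ has adjacency matrix $A(x)$, and the utility $u_i(x)$ is the $i$-th entry of $(1-\beta)(I-A(x)^\top/\mu)^{-1}\eta$.

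A *best response path* is a sequence of configurations in which, at each step, one player changes her action to a best response. A configuration $x$ is *recursive* if it can be reached back from every configuration reachable from it by such a path. By [4, Lemma 2], this holds if and only if every configuration reachable from $x$ is a Nash equilibrium. In the *best response dynamics*, a uniformly chosen player adopts a uniformly chosen best response at each time. It is absorbed almost surely in the set of recursive equilibria [4, Corollary 1].

Consider a finite or infinite digraph with all out-degrees $d$. Let $T_i$ be the hitting time of $i$ for the simple random walk along out-links, and let $h^i_j=\mathbb E_j[\beta^{T_i}]$. We call $h_j^i$ the *value* of $j$ for the *target* $i$. It does not depend on $x_i$, and
$$h^i_i=1,\qquad \mu h^i_j=\sum_{k\in x_j}h^i_k\quad(j\ne i).\tag{1}$$
Let $\Delta(x)=\det(\mu I-A(x))>0$. The next lemma restates [4, Propositions 1 and 2] in the form we need. In particular, $-\log\Delta$ is an ordinal potential.

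**Lemma 1.** *The product $u_i(x)\Delta(x)$ is positive and independent of $x_i$. An action $x_i$ is a best response if and only if it consists of $d$ nodes $j\ne i$ with the largest values $h^i_j$.*

*Proof.* We have $u_i(x)=(1-\beta)\mu\sum_j\eta_j[(\mu I-A(x))^{-1}]_{ji}>0$. By Cramer's rule, the numerators of these entries do not involve row $i$. By (1) and the Schur complement formula, $\Delta(x)$ equals $\mu-\sum_{j\in x_i}h^i_j$ times a positive minor that does not involve row $i$. ∎

The *gap* of $i$ is $\min_{j\in x_i}h^i_j-\sup_{j\notin x_i\cup\{i\}}h^i_j$. A player with positive gap is playing her unique best response. We shall use two elementary facts.

**(P1)** If every walk from $j$ to $i$ visits $k\neq j$, then $h^i_j=h^k_jh^i_k\le\beta h^i_k$.

**(P2)** Suppose that two targets have isomorphic balls of radius $r\ge1$. Then corresponding values differ by at most $\beta^r$, and values outside the balls are at most $\beta^r$. Hence the two gaps differ by at most $2\beta^r$.

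The first is the strong Markov property. The second holds because a walk of length at most $r$ that ends at the target lies in the ball.

From now on $d\ge3$ and $\beta\in(0,1)$ are fixed.

## 3 Locally Stable Networks

### 3.1 Inflated Trees

To *inflate* a node of degree $d$ is to replace it by a $d$-clique, attaching one of its former edges to each node of the clique. An *inflated tree* is obtained from the infinite $d$-regular tree by inflating an arbitrary set of nodes. Its edges outside the cliques are called *bridges*.

Let $P(y)=(d-1)y^2-\mu y+1$. Since $P(0)>0>P(1)$, it has a unique root $\xi$ in $(0,1)$. This is the value of a neighbor in the $d$-regular tree. Define the increasing function
$$\psi(y)=\Big(\mu-\frac{d-1}{s+2-y}\Big)^{-1},\qquad y\in[0,1].$$

**Lemma 2.** *The function $\psi$ has a unique fixed point $f\in(0,1)$, and $\psi(y)-y$ has the sign of $f-y$. With $t=1/(s+2-f)<1$,*
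$$\frac1f=\mu-(d-1)t,\qquad \mu f<2,\qquad 2t<1+tf,\qquad tf<\xi<f<t,\tag{2}$$
$$\frac1{tf}=\mu+1+(\mu+1)s-\mu f.\tag{3}$$

*Proof.* The sign of $\psi(y)-y$ is that of the quadratic $Q(y)=(1-\mu y)(s+2-y)+(d-1)y$. We have
$$Q(0)>0,\qquad Q(1)=-\mu s<0,\qquad Q(2/\mu)=2d/\mu-s-2<0.$$
This proves the first statement and $\mu f<2$. The formula for $1/f$ is the fixed point equation. Dividing it by $t$ gives (3).

Next, $2t-tf=1-st<1$. Hence $2t<1+f$, and so $1/f-1/t=d-2+f-(d-1)t>0$. Finally, $P(f)=(d-1)f(f-t)<0$, while (3) and $(d-1)tf=\mu f-1$ give $P(tf)=tf(\mu+1)s>0$. ∎

**Lemma 3.** *Every node of an inflated tree has gap at least $\xi-tf>0$.*

*Proof.* The random walk is a projection of the walk on the $d$-regular tree, so every neighbor of the target has value at least $\xi$.

Let $F\le\beta$ be the supremum of $h^i_j$ over bridges $\{i,j\}$. Fix a target in a clique, and let $y$ be the largest value of another node of that clique. By (1) and (P1), $\mu y\le1+(d-2)y+Fy$, that is, $y\le1/(s+2-F)$. Consequently, for a bridge $\{i,j\}$, we have $h^i_j\le\psi(F)$ if $j$ lies in a clique, and $h^i_j\le1/(\mu-(d-1)F)$ otherwise. Thus $F\le\psi(F)$ or $P(F)\ge0$, and in both cases $F\le f$.

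Values are therefore at most $f$ across bridges and at most $t$ across clique edges. By (P1) they multiply along geodesics. Of two consecutive edges of a geodesic at least one is a bridge, so non-neighbors have value at most $tf$. ∎

### 3.2 A Network with One Undecided Player

Take the rooted tree in which every node has $d-1$ children, and inflate all nodes of depth at least $2$. Call the result $\mathcal W_\infty$. *Depth* always refers to the tree before inflation.

The $d-1$ neighbors of the root $i$ are the *arms*. In each clique, the node closest to the root is the *entry* and the others are *exits*. The entries of depth $2$ are the *ports*, and the *branch* of a port consists of the port and everything beyond it. The root has degree $d-1$, so it has one link left to place.

**Proposition 1.** *Add to $\mathcal W_\infty$ a directed link from the root to a port $p$. Then every node other than the root has positive gap.*

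*Proof.* Inside a branch, a node has value $f$ for the neighbor it reaches by crossing a bridge towards the root. An exit has value $t$ for its entry. Indeed, by symmetry and (1), these two values solve the equations defining $f$ and $t$. Put
$$\alpha=\frac1{\mu-(d-1)f},\qquad g=\frac1{\mu-(d-2+f)\alpha},\qquad w=\frac1{\mu-1-(d-2)f}.$$
Then $\alpha<f$ is the value of an arm for the root, and $w\le t$ because $d\ge3$. Using (3),
$$\frac1g=\mu-1+\alpha(s+2-df),\qquad \frac1{tf}=\mu-1+(s+2-df)+s(\mu-f).$$
Since $df<2$ and $\alpha<1$, it follows that $g>tf$. Let $a_0$ be the arm adjacent to $p$.

*Arms.* By (1) and (P1), the root has value $g$ for an arm $a\ne a_0$. For $a_0$ it has value $g_0=(1+f)/(\mu-(d-2)\alpha)$, which exceeds $g$ because $(\mu-(d-2)\alpha)g=1+\alpha fg$. Write $g'\in\{g,g_0\}$ for the relevant value. The out-neighbors of the arm have values $f$ and $g'$. All other nodes have value at most $\max\{tf,\alpha g'\}<\min\{f,g'\}$.

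*Entries.* For an entry $e$, let $\gamma_e$ be the value of its out-neighbor outside its clique. We claim that
$$tf<\gamma_e\le\max\{f,w\},\tag{4}$$
and that the values of the remaining nodes on the root side of $e$ have supremum smaller than $\gamma_e$. This implies that $e$ has positive gap: its other out-neighbors have value $t\ge\gamma_e$, and the nodes beyond them have value at most $tf$.

For every entry $e\ne p$, the second part of the claim follows from (P1). For a port $e\neq p$ we have $\gamma_e=1/(\mu-(d-2)f-g')$. Since $\alpha f<g'<1$ and $\alpha<f$, this gives $g<\gamma_e<w$.

For the target $p$, equation (1) gives
$$(\mu+1-(d-2)f)\,h_{a_0}=1+h_{a_0}+h_i=(\mu+1-(d-2)\alpha)\,h_i .$$
Hence $h_i<h_{a_0}$. Substituting this inequality back yields $h_{a_0}<w$ and $h_i>1/(\mu-1-(d-2)\alpha)>g$. All other nodes on the root side reach $p$ through $a_0$ or $i$. The claim thus holds for all ports, and we now propagate it outwards.

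*Exits.* Suppose that the claim holds for an entry $e$, and take as target an exit $b$ of its clique. Let $\gamma=\gamma_e$, $\gamma_-=\min\{\gamma,f\}$ and $\gamma_+=\max\{\gamma,f\}$. Apply (1) at the nodes of smallest and of largest value in the clique. We find that every node $j\ne b$ of the clique satisfies
$$\frac1{s+2-\gamma_-}\le h^b_j\le\frac1{s+2-\gamma_+}.\tag{5}$$
The left-hand side exceeds $f$, since $\gamma_->tf$ and $(d-1)t<d-2+tf$ by (2). So the smallest value of an out-neighbor of $b$ is $f$.

A non-neighbor has value at most $\max\{\beta f,\,h^b_e\gamma\}$, and it remains to check that $h^b_e\gamma<f$. This is clear if $\gamma\le f$. Otherwise $f<\gamma\le w$, and (5) gives
$$\frac1{h^b_e\gamma}\ge\frac{s+2}{w}-1>2\mu-3-2(d-2)f=\frac1f+\big(\mu-3-(d-3)f\big)+(d-1)(t-f)>\frac1f .$$
Thus $b$ has positive gap.

Finally, let $e'$ be the entry that follows $b$. By (1) and (5),
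$$\gamma_-\le\psi(\gamma_-)\le\gamma_{e'}\le\psi(\gamma_+)\le\gamma_+,$$
so (4) holds for $e'$. ∎

We now make the gadget finite and leave the root with four candidates. Label two arms by $c\in\{0,1\}$, and two ports of each of them by $b\in\{0,1\}$. These four ports $(c,b)$, and their branches, are *special*. Let $\mathcal W_k$ be built like $\mathcal W_\infty$, except that we inflate only the depths $2,\dots,k+1$ in special branches and the depths $2,\dots,k$ in the others.

In $\mathcal W_k$, a special port has value $\psi^{k}(\xi)$ for its arm and any other port has value $\psi^{k-1}(\xi)$, where powers denote iteration. These iterates increase strictly towards $f$. For the root, the arms therefore have values in $[\xi,\alpha]$, the largest being those of the labelled arms, and the ports have values below $\alpha f<\xi$. So the root ranks the arms first, the four special ports next, and everything else below, with positive margins between these three classes.

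We fix three constants, depending only on $d$ and $\beta$.

1. Choose $r$ with $2\beta^r<\xi-tf$.
2. Choose $k\ge2$ with the following property. In any digraph of out-degree $d$ that agrees with the graph of Proposition 1 up to depth $k$, all non-root nodes within distance $r$ of the root have positive gap. This is possible by (P2), as there are finitely many such nodes.
3. Choose $K>k+1$ so that the ranking of the three classes by the root persists in any digraph of out-degree $d$ that agrees with $\mathcal W_k$ up to depth $K$. This is again possible by (P2). We also require $N:=(d-1)^{K-2}>3d^{2r+1}$.

The *gadget* $\mathcal W$ is the part of $\mathcal W_k$ of depth at most $K$. Each of its branches has $N$ leaves. We shall connect gadgets by means of the following variant of the argument in [9].

**Lemma 4.** *Let $U,U'$ be disjoint sets of $N$ nodes of degree less than $d$, in a graph of maximum degree at most $d$. In polynomial time one can add a perfect matching of new edges between $U$ and $U'$, none of which lies on a cycle of length at most $\ell=2r+1$.*

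*Proof.* We enlarge a partial matching with this property. Fewer than $d^\ell$ nodes lie at distance less than $\ell$ from any given node. If some unmatched $p\in U$ and $q\in U'$ are at distance at least $\ell$, join them.

Otherwise, fix unmatched $p\in U$ and $q\in U'$. Fewer than $d^\ell$ nodes of $U'$ are unmatched, so the matching has more than $2d^\ell$ edges. One of them, $p'q'$ with $p'\in U$, has both ends at distance at least $\ell$ from both $p$ and $q$. Replace it by $pq'$ and $p'q$. A cycle through exactly one new edge has length greater than $\ell$. A cycle through both contains an old path from $q'$ to $q$, or an old path from $q'$ to $p'$ that avoids $p'q'$. Either path has length at least $\ell$. ∎

## 4 An Exact Embedding Theorem

Let $v_{j,c}\in\mathbb Z^m$ be given for $j\in[m]$ and $c\in\{0,1\}$. Let $\Lambda\ge1$ be an integer such that, for every $j$,
$$\sum_{j',c}|v_{j,c}(j')|\le\Lambda,\qquad\sum_{j',c}|v_{j',c}(j)|\le\Lambda .$$
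For $y\in[0,1]^m$, let $M(y)$ be the matrix whose $j$-th row is $(1-y_j)v_{j,0}+y_jv_{j,1}$.

**Theorem 1 (Exact embedding).** *Fix $d\ge3$ and $\beta\in(0,1)$. In time polynomial in $m$ and $\Lambda$ one can construct:*

- *a set of $n=O(m\Lambda\log(2\Lambda))$ players, among them $2m$ distinguished players $j^+,j^-$, for $j\in[m]$;*
- *two actions, labelled $0$ and $1$, for each distinguished player, and one action for every other player.*

*For $\mathbf c\in\{0,1\}^{2m}$, let $x(\mathbf c)$ be the resulting configuration, and put $y_j(\mathbf c)=(c_{j^+}+c_{j^-})/2$. Then, for every $\mathbf c$:*

1. *every non-distinguished player is playing her unique best response in $x(\mathbf c)$;*
2. *every best response of a distinguished player in $x(\mathbf c)$ is one of her two labelled actions;*
3. *$\Delta(x(\mathbf c))=C\det(I-\kappa M(y(\mathbf c)))$, where $C>0$ does not depend on $\mathbf c$, and $\kappa\in(0,1/(4\Lambda))$ depends only on $d$, $\beta$ and $\Lambda$.*

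The construction uses two copies of every gadget. Functions that have opposite signs on the two copies see the network as a signed graph, in which we build an orthogonal circuit. Functions that agree on the two copies will be unable to tell the special ports apart.

### 4.1 The Network

Fix an integer $C_0\ge10+6(1+s)/s^2$, and let $L=2^\lambda$ be the least power of two with $L\ge C_0\Lambda$. Put
$$\tilde v_{j,c}=v_{j,c}+2\Lambda\delta^j,\qquad q=\lambda+2,\qquad \Omega=[m]\times\{0,1\}^\lambda\times\{0,1\}^2 .$$
We write elements of $\Omega$ as $\omega=(j,\sigma,c,b)$ and call $j$ the *block* of $\omega$. Order the $q$ bits of $\omega$ with $b$ first and $c$ second.

Let $H_e$ act on $\mathbb R^\Omega$ as $\frac1{\sqrt2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on the $e$-th bit. The $H_e$ are commuting symmetric involutions. Their product $O=H_1\cdots H_q$ has entries $(4L)^{-1/2}(-1)^{\sigma\cdot\sigma'+cc'+bb'}$ within each block. Define the unit vectors
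$$\nu_j=\tfrac12\sum_{c,b}\delta^{(j,0,c,b)} .$$

**Lemma 5.** *One can construct a symmetric signed permutation matrix $\Pi$ on $\Omega$, with diagonal entries in $\{0,-1\}$, such that each $\hat\nu_j=O\Pi O\nu_j$ changes sign when $b$ is flipped and satisfies*
$$\hat\nu_j(j',0,c,b)=(-1)^b\,\tilde v_{j',c}(j)/L .$$

*Proof.* Call $(j,\sigma,0,0)$ an *input*, and $(j',\sigma',c',1)$ an *output of type* $c'$. The vector $O\nu_j$ equals $L^{-1/2}$ on the $L$ inputs of block $j$ and vanishes elsewhere. We shall pair all inputs with distinct outputs, which ensures the sign change in $b$. Unpaired indices receive the diagonal entry $-1$.

Pairing an input of block $j$ with an output of type $c'$ in block $j'$, with sign $\epsilon$, contributes $\epsilon(-1)^{cc'+b}/(2L)$ to $\hat\nu_j(j',0,c,b)$. So two such pairs, one of type $0$ with sign $\epsilon$ and one of type $1$ with sign $\epsilon(-1)^{c_0}$, contribute $\epsilon(-1)^b/L$ if $c=c_0$ and zero otherwise. For each $j,j',c_0$, use this device $|\tilde v_{j',c_0}(j)|$ times, with $\epsilon$ the sign of $\tilde v_{j',c_0}(j)$.

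In each block we have used an even number of inputs, at most $10\Lambda\le L$, and at most $5\Lambda\le L/2$ outputs of each type. Pair the remaining inputs, two at a time and with opposite signs, with two free outputs of the same type in their own block. There are enough of these because $4$ divides $L$, and the contributions cancel. ∎

We now define an undirected graph $\mathcal H$. For each $(j,\sigma)$, take two copies of $\mathcal W$, marked $+$ and $-$. If $\sigma=0$, their roots are the distinguished players $j^+$ and $j^-$. If $\sigma\ne0$, join the two roots by an edge.

A *wire* is a pair $(U^+,U^-)$ of disjoint sets of $N$ nodes. We use two operations, in which all matchings are perfect and are added one at a time by Lemma 4.

- To *join* the wires $U$ and $V$ with sign $+1$, match $U^+$ with $V^+$ and $U^-$ with $V^-$. To join them with sign $-1$, match $U^+$ with $V^-$ and $U^-$ with $V^+$.
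- To *pad* the wire $U$, match $U^+$ with $U^-$.

There are *layers* $0,1,\dots,2q-1$, each with one wire for every $\omega\in\Omega$. In layer $0$, the wire $(j,\sigma,c,b)$ consists of the leaves of the special branch $(c,b)$ in the two gadgets $(j,\sigma)$. The other layers consist of new nodes. We add edges as follows.

1. For $1\le e\le q$, join layer $2e-2$ to layer $2e-1$ according to the nonzero entries of $\sqrt2H_e$, which are $\pm1$.
2. For $1\le e<q$, join each wire of layer $2e-1$, with sign $+1$, to the wire of layer $2e$ with the same index.
3. In the last layer, make one join, with the sign given by $\Pi$, for each pair of Lemma 5, and pad each unpaired wire once.
4. Pad every wire of every layer $d-3$ more times.
5. The leaves of the two copies of each non-special branch form a wire. Pad it $d-1$ times.

The graph $\mathcal H$ has $O(mL\log L)$ nodes. Distinguished players have degree $d-1$, and all other nodes have degree $d$. Every cycle of length at most $2r+1$ lies in a clique of a gadget.

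A configuration is *admissible* if it is obtained from $\mathcal H$ by adding a directed link from each distinguished player to a special port of her own gadget. Her action labelled $c$ will be the one that uses the port $(c,0)$.

**Lemma 6.** *In an admissible configuration, every non-distinguished player has positive gap. Every best response of a distinguished player consists of her arms and one of her special ports.*

*Proof.* The second statement follows from the choice of $K$. For players within distance $r$ of a distinguished player, the first follows from the choice of $k$.

The ball of radius $r$ around any other player is undirected and contains only nodes whose degree in $\mathcal H$ is $d$. Its cycle space is generated by the fundamental cycles of a breadth-first tree. These have length at most $2r+1$, and so lie in cliques. The ball is therefore isomorphic to a ball in an inflated tree. Lemma 3, (P2) and the choice of $r$ complete the proof. ∎

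### 4.2 The Potential

Let $A$ be the adjacency matrix of $\mathcal H$ and let $G=(\mu I-A)^{-1}$. This matrix has nonnegative entries and Euclidean operator norm at most $1/s$. Write $p^\pm(j,c,b)$ for the special ports of $j^\pm$.

**Proposition 2.** *For all $j,j'\in[m]$:*

1. *the function $G(\delta^{j^+}+\delta^{j^-})$ takes the same value at all eight ports $p^\pm(j',c,b)$;*
2. *the function $G(\delta^{j^+}-\delta^{j^-})$ takes at $p^\pm(j',c,b)$ the value*
$$\pm\Big(\rho\,\mathbb 1_{\{j=j'\}}+\frac\theta L(-1)^b\,\tilde v_{j',c}(j)\Big),$$
*where $0<\rho\le1/(1+s)$ and $0<\theta\le1/s$ depend only on $d$, $\beta$ and $L$.*

*Proof.* Partition the nodes into *cells*: single roots, single arms, the sets of nodes of a branch at a given distance from its port, and the halves of the wires in layers $l\ge1$. The number of neighbors that a node has in a given cell depends only on its own cell. Hence $A$ preserves functions that are constant on cells.

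Call such a function *even* or *odd* according to its behavior when $+$ and $-$ are exchanged. Both classes are preserved by $A$, and we describe their members by their values on the $+$ side. On even functions, joins and paddings act with weight $1$. On odd functions, a join acts with its sign and a padding with weight $-1$. Note that every $A$-invariant subspace is $G$-invariant.

(1) Flipping $b$ acts on a gadget by exchanging sibling special branches. Flipping $c$ acts by exchanging the two labelled arms together with everything beyond them. Consider the even functions that are

- invariant under flipping $b$ on the gadgets, including layer $0$, and
- invariant under flipping $c$ on the gadgets and on layers $1$ and $2$.

This space is $A$-invariant. Indeed, each flip is a symmetry of the cell structure of the region concerned. At the boundary of that region, a node of layer $0$ has one neighbor in layer $1$ for each value of $b$, and a node of layer $2$ has one neighbor in layer $3$ for each value of $c$. The space contains $\delta^{j^+}+\delta^{j^-}$, which proves (1).

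(2) Put $O_l=H_1\cdots H_{\lceil l/2\rceil}$, and consider the following odd functions:

- (a) in the gadget $(j,0)$, the indicators of the orbits of the root-preserving automorphism group of $\mathcal W$;
- (b) for each distance from the port, the function that equals $\hat\nu_j(\omega)$ on the cell at that distance in the special branch $\omega$, for all $\omega\in\Omega$, and vanishes elsewhere;
- (c) for each layer $l\ge1$, the functions $O_l\nu_j$ and $O_l\hat\nu_j$ supported on that layer.

These functions are pairwise orthogonal, because $\hat\nu_j$ changes sign with $b$. For the same reason, applying $A$ to a function of type (b) gives zero on all arms.

On layer $0$, the families (a) and (b) supply $2\nu_j$ and $\hat\nu_j$. The joins between consecutive layers carry $O_l\nu_j$ to $O_{l\pm1}\nu_j$ with factor $\sqrt2$ or $1$, and likewise for $\hat\nu_j$. In the last layer,
$$\Pi O\nu_j=O\hat\nu_j,\qquad \Pi O\hat\nu_j=O\nu_j .$$
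The paddings in steps 4 and 5 contribute only diagonal terms. The span of (a)–(c) is therefore $A$-invariant.

In the normalized basis, the restriction of $A$ is a symmetric matrix that depends only on $d$, $\beta$ and $L$. Its off-diagonal entries are nonnegative. It is also irreducible: starting from the root, the basis functions carrying $\nu_j$ lead to the last layer, and those carrying $\hat\nu_j$ lead back to the ports. Since $\mu I-A$ is positive definite, the inverse of its restriction has strictly positive entries.

At the special ports, $G(\delta^{j^+}-\delta^{j^-})$ is thus $\rho$ times the indicator of the ports of $j^+$, plus $\theta\hat\nu_j$, for some $\rho,\theta>0$. Lemma 5 gives the stated formula.

As $\hat\nu_j$ is a unit vector, $\theta\le\|G\|\le1/s$. The number $\rho$ is the average of the function over the four special ports of $j^+$, so $\rho\le\max_pG_{p,j^+}$. By the maximum principle, this maximum is attained at $p=j^+$, where $\mu G_{j^+,j^+}\le1+(d-1)G_{j^+,j^+}$. Hence $\rho\le1/(1+s)$. ∎

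*Proof of Theorem 1.* Item 1 is contained in Lemma 6. Let $x$ be admissible, and let $p(i)$ be the port chosen by the distinguished player $i$. By the matrix determinant lemma,
$$\Delta(x)=\det(\mu I-A)\det(I-Y),\qquad Y_{ii'}=G_{p(i),i'},$$
where $Y$ is indexed by the distinguished players.

By Proposition 2(1), the matrix $Y$ is block triangular in the basis $\delta^{j^+}\pm\delta^{j^-}$, and its even diagonal block does not depend on $x$. If $j^\pm$ chooses the port $(c^\pm,b^\pm)$, Proposition 2(2) shows that row $j$ of the odd diagonal block is
$$\rho\,\delta^j+\frac{\theta}{2L}\Big((-1)^{b^+}\tilde v_{j,c^+}+(-1)^{b^-}\tilde v_{j,c^-}\Big).\tag{6}$$
Put $\zeta=1-\rho-2\Lambda\theta/L$ and $\kappa=\theta/(L\zeta)$. The choice of $L$ gives $6\Lambda\theta/L<s/(1+s)\le1-\rho$. Hence $\zeta>0$ and $\kappa\Lambda<1/4$.

When all the bits $b^\pm$ vanish, the identity minus the odd block equals $\zeta(I-\kappa M(y))$. This proves item 3. The constant $C$ is positive because both $\Delta(x)$ and $\det(I-\kappa M(y))$ are.

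For item 2, suppose that in $x(\mathbf c)$ one of the players $j^\pm$ replaces the port $(c,0)$ by $(c,1)$. By (6), this adds $\kappa\tilde v_{j,c}$ to row $j$ of $I-\kappa M(y)$, and so multiplies $\Delta$ by
$$1+\kappa\,\tilde v_{j,c}^\top(I-\kappa M(y))^{-1}\delta^j .$$
The Neumann series gives $\|(I-\kappa M(y))^{-1}\delta^j-\delta^j\|_\infty<1/3$. Moreover $\tilde v_{j,c}(j)\ge\Lambda$ and $\|\tilde v_{j,c}\|_1\le3\Lambda$. The factor therefore exceeds $1$. By Lemma 1, the port $(c,1)$ is strictly worse than $(c,0)$, for either $c$. Together with Lemma 6, this proves item 2. ∎

## 5 The Complexity of Recursive Equilibria

Call $y\in\{0,\frac12,1\}^m$ a *state*, and let a *step* change one coordinate by $\frac12$. Put $D(y)=\det(I-\kappa M(y))$. By Theorem 1 and Lemma 1, the best response paths from $x(\mathbf c)$ project exactly onto the sequences of steps from $y(\mathbf c)$ along which $D$ does not increase. The mover gains strictly if and only if $D$ decreases.

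### 5.1 Encoding a Formula

Let $\varphi$ be a CNF formula in which no clause contains a variable twice. Let $z^*$ be one of its variables, and let $a^0$ be a solution with $a^0(z^*)=0$. Two solutions are *adjacent* if they differ in one variable. Denote by $\ell^*\le\infty$ the length of a shortest path of solutions from $a^0$ to a solution with $z^*=1$.

The rows and columns of $M$ are indexed as follows.

- Every variable $z$ has two indices, $(z,1)$ and $(z,2)$.
- Every occurrence of a literal in a clause has an index $g$, called an *ordinary guard*, with weight $\gamma_g=3$. We write its literal as "$z_g=b_g$".
- There is one further guard $g^*$, in no clause, with literal "$z^*=0$" and weight $\gamma_{g^*}=-1$.

Order the guards of each clause cyclically, and give them signs $\epsilon_g=\pm1$ with product $-1$. Let $\chi_1=(1,1)$ and $\chi_0=(1,-1)$. Define
$$v_{g,0}=\epsilon_g\,\delta^{\mathrm{succ}(g)}\ \ (g\ne g^*),\qquad v_{g^*,0}=0,\qquad v_{g,1}=\gamma_g\sum_{e=1}^2\chi_{b_g}(e)\,\delta^{(z_g,e)},$$
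$$v_{(z,e),c}=-\chi_{1-c}(e)\sum_{g:\ z_g=z,\ b_g=1-c}\delta^g .$$
We may take $\Lambda$ to be $7$ times the largest number of guards of a variable.

In a state $y$, a guard $g$ is *violated* if $y_g>0$ and $(y_{z_g,1},y_{z_g,2})\ne(b_g,b_g)$. A clause is *covered* if one of its guards has $y_g=1$. The state is *safe* if no guard is violated and all clauses are covered. An *escape* is a step from a safe state to a state in which all clauses are covered and $g^*$ is the only violated guard.

**Lemma 7.** *We have $D=1$ at every safe state and $D\le1-\kappa^2/4$ after an escape. After any other step from a safe state to an unsafe one, $D>1$.*

*Proof.* Eliminating the variable indices by a Schur complement gives $D(y)=\det(I-\kappa E+\kappa^2S)$, where $E$ and $S$ are indexed by guards. The only nonzero entries of $E$ are $E_{g,\mathrm{succ}(g)}=\epsilon_g(1-y_g)$. The entry $S_{gg'}$ vanishes unless $z_g=z_{g'}=z$, in which case
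$$S_{gg'}=\gamma_gy_g\sum_{e=1}^2\chi_{b_g}(e)\,\chi_{b_{g'}}(e)\,|y_{z,e}-b_{g'}| .$$
Since $\chi_0\perp\chi_1$, the row of a guard that is not violated is zero. If all clauses are covered, $E$ is nilpotent. Hence $D=1$ at safe states.

Consider a step from a safe state to an unsafe state $y$. If it lowers a guard, then no guard is violated and exactly one clause $\mathcal C$ is uncovered. So
$$D(y)=1+\kappa^{|\mathcal C|}\prod_{g\in\mathcal C}(1-y_g)>1 .$$

Otherwise the step raises a guard or moves a variable index. All clauses remain covered, and the violated guards share one literal "$z=b$". Thus $S$ has rank at most one and is supported on the guards of $z$. No two of these guards lie in the same clause, and $E$ is nilpotent, so $(I-\kappa E)^{-1}$ restricted to them is the identity. It follows that
$$D(y)=1+\kappa^2\operatorname{tr}S=1+\kappa^2\big(|y_{z,1}-b|+|y_{z,2}-b|\big)\sum_{g\text{ violated}}\gamma_gy_g .$$
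The factor in parentheses is at least $\frac12$. The last sum is at least $\frac32-1>0$ if some ordinary guard is violated, and at most $-\frac12$ otherwise. ∎

For a solution $a$, define the safe state $y^a$ by setting both indices of each variable $z$ to $a(z)$, and setting $y_g$ to the truth value of the literal of $g$. Let $x^0$ be the configuration with state $y^{a^0}$.

**Proposition 3.** *The configuration $x^0$ is recursive if and only if $\ell^*=\infty$. If $\ell^*<\infty$, then on every best response path from $x^0$:*

1. *the first strictly improving move, if there is one, is an escape, and it occurs no earlier than step $\ell^*$;*
2. *no configuration preceding that move is recursive.*

*Proof.* By Lemma 7, a best response path from $x^0$ stays among safe states until it makes an escape. Every step between safe states is a best response in both directions.

Suppose that an escape occurs at step $T$. For a state $y$, let $\mathcal K(y)$ be the set of assignments $a$ such that $a(z)=b$ whenever $y_{z,1}=y_{z,2}=b$. If all clauses are covered and no ordinary guard is violated, then $\mathcal K(y)$ consists of solutions. This applies to all states up to and including step $T$.

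Each step fixes or frees at most one coordinate of the subcube $\mathcal K(y)$, and the escape fixes none. Starting from $a^0$, we can therefore keep an assignment inside $\mathcal K(y)$ with at most $T-1$ flips. After the escape, $z^*$ is not fixed at $0$, so at most one more flip gives a solution with $z^*=1$. Hence $\ell^*\le T$.

In particular, if $\ell^*=\infty$, no escape is ever available. All reachable configurations are then Nash equilibria, and $x^0$ is recursive.

Conversely, suppose that $\ell^*<\infty$. Let $a$ and $a'$ be adjacent solutions that differ in $z\ne z^*$. From $y^a$, lower the guards of $z$ to $0$, move the two indices of $z$, and raise the guards of the literal that has become true. Every clause has a true literal that is common to $a$ and $a'$, so all these states are safe, and the last one is $y^{a'}$.

Following a shortest path in this way, we reach $y^a$ for a solution $a$ in which $z^*$ can be flipped to $1$. Lower the ordinary guards of $z^*$ and then move $(z^*,1)$. This last step is an escape, so $x^0$ is not recursive. Any configuration that precedes an escape can return to $x^0$, and hence is not recursive either. ∎

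### 5.2 Main Results

**Theorem 2 (Recognition of recursive equilibria).** *Fix $d\ge3$ and $\beta\in(0,1)$. Deciding whether a given Nash equilibrium of the centrality game with out-degree $d$ and discount factor $\beta$ is recursive is PSPACE-hard. If $\beta$ is rational, the problem is PSPACE-complete.*

*Proof.* The following problem is PSPACE-complete [14, Theorem 2.9 and Section 3.3]: given a 3-CNF formula and two solutions $a$ and $a'$, decide whether they are connected by a path of solutions. We may assume that $a\ne a'$ and that no clause contains a variable twice.

Add a new variable $z^*$ and, for every literal that is true under $a'$, the clause stating that $z^*=1$ implies that literal. Let $a^0$ extend $a$ by $z^*=0$. Then $\ell^*\ge2$, and $\ell^*<\infty$ if and only if $a$ and $a'$ are connected.

By Theorem 1, the configuration $x^0$ can be computed in polynomial time. By Proposition 3, it is a Nash equilibrium, and it is recursive if and only if $a$ and $a'$ are not connected. Since PSPACE is closed under complement, hardness follows.

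If $\beta$ is rational, best responses can be tested exactly in polynomial time by solving (1). A nondeterministic machine can guess, one configuration at a time, a best response path to a configuration that is not a Nash equilibrium. Savitch's theorem gives membership in PSPACE. ∎

**Remark 1.** For $d\in\{1,2\}$, the classifications in [4, Theorems 5 and 6] solve the same problem in polynomial time. So the hardness begins exactly at $d=3$, for every $\beta$, unless P = PSPACE. By Lemma 1, none of these statements depends on the positive vector $\eta$.

**Theorem 3 (Exponentially long plateaus).** *Fix $d\ge3$ and $\beta\in(0,1)$. There is $\varepsilon>0$ such that, for infinitely many $n$, the game with $n$ players has a Nash equilibrium $x^0$ with the following properties.*

1. *On every best response path from $x^0$, the first $2^{\varepsilon n}$ configurations are non-recursive Nash equilibria with the same potential.*
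2. *The best response dynamics started at $x^0$ almost surely makes a strictly improving move. The first such move multiplies the PageRank of the mover by at least $1+\varepsilon$.*

*Proof.* We use a counter with $J$ levels. Level $j$ has six variables, constrained by $z_{j,1}\ge\dots\ge z_{j,6}$. Let $p_j\in\{0,\dots,6\}$ be the number of ones among them. For $j\ge2$, impose
$$p_j\in\{0,4\}\ \Rightarrow\ p_{j-1}=0,\qquad\qquad p_j\in\{2,6\}\ \Rightarrow\ p_{j-1}=6 .$$
These conditions are clauses of length at most three, and every variable occurs in a bounded number of them. Let $a^0$ be the zero assignment, and let $z^*=z_{J,6}$.

When $p_j$ is odd, it places no constraint on level $j-1$. By induction on $j$, the first $j$ levels can therefore be moved from all $0$ to all $6$ and back, as long as $p_{j+1}$ is odd or $j=J$. To do so, advance $p_j$, and reverse all lower levels whenever $p_j$ is odd. Hence $\ell^*<\infty$.

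On the other hand, each passage of $p_j$ between $0$ and $6$ contains three successive passages of $p_{j-1}$. Hence $\ell^*\ge3^J$.

Here $\Lambda$ can be chosen independently of $J$, so $n=\Theta(J)$ and $\kappa$ is a constant. By Proposition 3, the first $\ell^*-1$ configurations of any best response path from $x^0$ are non-recursive Nash equilibria with $D=1$. This proves item 1.

The dynamics is almost surely absorbed among the recursive equilibria, so it makes an escape. By Lemmas 1 and 7, this multiplies the utility of the mover by at least $(1-\kappa^2/4)^{-1}$. ∎

**Remark 2.** Theorem 3 has a consequence for simulations. A run of the dynamics may consist of Nash equilibria of constant potential for exponentially many steps without having been absorbed. The relative gain that ends the plateau is bounded below independently of $n$.

## 6 Conclusion

We have shown that the classification of recursive equilibria for one or two links per player has no efficiently checkable counterpart for any larger fixed number of links, unless P = PSPACE. The reason is that networks of out-degree three can already hold an arbitrary system of Boolean constraints in exact ties, while all but a designated set of players strictly prefer the links they have.

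Our results concern the worst case, and the constants depend on $d$ and $\beta$. They do not bound the absorption time from a random initial network, which is the setting of the experiments in [4]. They also leave open how long the dynamics can take to reach its first Nash equilibrium. Finally, our construction needs exact indifference, and we do not know whether a similar phenomenon occurs for approximate best responses.
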